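# A sharp lower bound on the penalty for design-free consistency in high-dimensional normal multivariate linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yanagihara, Wakaki and Fujikoshi gave sufficient conditions for an information criterion to be consistent when the number $p$ of responses grows with the sample size $n$ and there are polynomially many candidate models. We determine how far their condition on the penalty can be weakened when all subsets of $k$ explanatory variables are searched. We assume that the errors are normal, that $(p+k)/n$ stays away from one, and that the number $d$ of redundant variables diverges with $\log d=o(p)$. Uniformly in $r$, we find the smallest penalty for $r$ redundant variables that prevents overfitting under every design, up to an error $o(r\{p\log(ed/r)\}^{1/2})$. An orthogonal design is least favourable to this accuracy. The boundary is the mean of the likelihood ratio statistic plus a multiple of the ground-state energy of an explicit mean-field spin glass. If $pd=o(n^2)$, this energy is elementary. If $p$ and $d$ are proportional to $n$ and $r/d$ has a limit in $(0,1)$, it is strictly below the elementary value and is given by a Parisi formula.

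**MSC 2020 subject classifications:** Primary 62J05; secondary 62E20, 60B20, 82B44.

**Keywords and phrases:** Information criterion, least favourable design, minimal penalty, multivariate linear model, Parisi formula, Wilks' lambda.

## 1. Introduction

Consider an $n\times p$ response matrix $Y$ and a nonrandom $n\times k$ design matrix $X$ of rank $k$. For $j\subseteq\omega=\{1,\dots,k\}$, write $k_j$ for the size of $j$, $X_j$ for the corresponding columns of $X$, and $P_j$ for the projection onto their span. Put $Q_j=I_n-P_j$. The data follow

$$Y\sim N_{n\times p}(X_{j_*}\Theta_*,\Sigma_*\otimes I_n),$$

where $j_*$, $\Theta_*$ and the positive definite matrix $\Sigma_*$ are unknown. There are $k_*=k_{j_*}$ true variables and $d=k-k_*$ redundant ones. An information criterion selects a minimizer $\hat j_m$ of

$$\mathrm{IC}_m(j)=\mathcal L(j)+m(j),\qquad \mathcal L(j)=n\log\det(Y'Q_jY/n),$$

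over a family $\mathcal J$ containing $j_*$. The penalty $m(j)$ is nonrandom.

Yanagihara, Wakaki and Fujikoshi [20] showed that the AIC can be consistent when $p$ grows with $n$. Their most general result, Theorem 3.3, assumes that $\max_jk_j/n\to0$ and that $\#\mathcal J$ is polynomial in $p$. A search over all subsets is therefore covered only for $k=O(\log p)$. Their condition C3-2 requires the penalty for $r$ redundant variables to exceed $-rn\log(1-p/n)$ by $\delta rp$, for a fixed $\delta>0$. We ask what margin is really needed.

For fixed $k$, a criterion of Yanagihara, described in [13], needs only a margin of larger order than $\sqrt p$. Bai, Fujikoshi and Hu [3] treated the AIC, BIC and $C_p$ when both $p/n$ and $k/n$ have positive limits. Their conditions use the first-order limit of the likelihood ratio statistic. Methods that delete one variable at a time were studied in [2, 15]. For a single response, Birgé and Massart [4] developed the notion of a minimal penalty, and Fan, Shao and Zhou [9] approximated the largest spurious correlation over sparse models. To our knowledge, the exact margin has not been found for log-determinant criteria when $p$ and the model size both diverge. The difficulty is that up to exponentially many strongly dependent determinants compete.

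We use the following framework.

- A high-dimensional all-subsets (HD-AS) asymptotic framework: for a fixed $\varepsilon>0$,
$$d\to\infty,\qquad \log d=o(p),\qquad p+k\le(1-\varepsilon)n.$$
Either of $p/n$ and $k/n$ may vanish or stay positive, and $k_*$ may diverge.

In this framework we show that the largest likelihood ratio statistic among models of one size behaves like the maximum of an explicit Gaussian process. Orthogonal designs maximize the expectation of that maximum, and for them the process is a spin glass. This gives a boundary for the penalty. Above it, overfitting disappears under every design. Below it, at even one model size, the true model is missed under an orthogonal design, however strong the signal.

Several ideas are borrowed. The comparison with a Gaussian process follows Chatterjee [5, 6] and Nourdin, Peccati and Viens [14]. For coordinate projections and finitely many models, the Gaussian limit belongs to the theory of overlapping Wishart matrices of Dumitriu and Paquette [8]. Here we need arbitrary projections and errors that remain small over all subsets. A Parisi constant also occurs as a second-order term in the work of Dembo, Montanari and Sen [7] on graph cuts.

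Section 2 introduces the notation and the ground-state energy. Section 3 states the results, Section 4 evaluates the boundary, and Section 5 discusses its scope. Proofs are collected in the Appendix.

## 2. Preliminaries

For $1\le r\le d$, let $\mathcal S_r=\{j\supseteq j_*:k_j=k_*+r\}$. For $j\in\mathcal S_r$, the likelihood ratio statistic is $T_j=\mathcal L(j_*)-\mathcal L(j)$. The true model beats $j$ exactly when $T_j<m(j)-m(j_*)$. The beta factorization of Wilks' lambda gives

$$\mu_r=\mathbb ET_j=n\sum_{t=k_*}^{k_*+r-1}\Big\{\psi\Big(\frac{n-t}2\Big)-\psi\Big(\frac{n-t-p}2\Big)\Big\},\tag{2.1}$$

where $\psi$ is the digamma function. Put

$$\nu_r=n-k_*-r,\qquad s_r^2=\frac{p}{2\nu_r(\nu_r-p)},\qquad \theta_r=\frac{ds_r^2}2,$$

$$h_r=\log(ed/r),\qquad u_r=r\sqrt{ph_r}.$$

Then $\log\#\mathcal S_r\le rh_r\le d$. In the HD-AS framework, $ns_r$ has order $\sqrt p$ and $\theta_r$ is bounded. Errors will be measured in the unit $u_r$. We call a design *orthogonal* if the vectors $Q_{j_*}X_{\{i\}}$, $i\notin j_*$, are mutually orthogonal.

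Let $(G_j)_{j\in\mathcal S_r}$ be a centred Gaussian vector with

$$\mathbb EG_jG_l=-2\log\{1-p\,\mathrm{tr}(Q_jQ_l)/\nu_r^2\}.$$

This is a covariance by the logarithmic series and the Schur product theorem. With $\|\cdot\|_F$ denoting the Frobenius norm,

$$\mathbb E(G_j-G_l)^2=4\log\big(1+s_r^2\|P_j-P_l\|_F^2\big).\tag{2.2}$$

Next we define the spin glass. Set $\xi_0(x)=x$ and

$$\xi_\theta(x)=-\frac1\theta\log\Big(1-\frac{\theta x}{1+\theta}\Big)\qquad(\theta>0).$$

Let $H$ be the centred Gaussian process on $\{-1,1\}^d$ with covariance $d\,\xi_\theta(\sigma'\tilde\sigma/d)$. Denote by $a_d(\theta,r)$ the expected maximum of $H$ over the *slice* of vectors with exactly $r$ entries equal to $1$.

The zero-temperature Parisi formula [1], which builds on [16, 19], evaluates the unconstrained maximum. We quote it in the form that allows a random external field (see [18]), since the linear term of $\xi_\theta$ is such a field. For real $b$, it states that $d^{-1}\mathbb E\max_\sigma\{H(\sigma)+b\sum_i\sigma_i\}$ converges to

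$$\mathcal P(\theta,b)=\inf_\gamma\Big\{\mathbb E\Psi_\gamma\Big(0,b+\frac g{\sqrt{1+\theta}}\Big)-\frac12\int_0^1t\,\xi_\theta''(t)\gamma(t)\,dt\Big\}.$$

Here $g\sim N(0,1)$, $\gamma$ ranges over the nonnegative, nondecreasing, integrable functions on $[0,1)$, and

$$\partial_t\Psi_\gamma=-\tfrac12\xi_\theta''(t)\{\partial_x^2\Psi_\gamma+\gamma(t)(\partial_x\Psi_\gamma)^2\},\qquad\Psi_\gamma(1,x)=|x|.$$

Only part (iii) of the next proposition uses this formula. Related constrained ground states are studied in [12]. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The proof is in Appendix A.1.

**Proposition 2.1.** *There is a continuous function $\mathcal E$ on $[0,\infty)\times[0,1]$ with the following properties.*

(i) *As $d\to\infty$, uniformly for $\theta$ in bounded sets,*
$$\max_{1\le r\le d}\frac{|a_d(\theta,r)-d\,\mathcal E(\theta,r/d)|}{r\sqrt{h_r}}\to0.$$

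(ii) *$\mathcal E(0,\rho)=2\phi(\Phi^{-1}(\rho))$, and*
$$\frac{\mathcal E(0,\rho)}{\sqrt{1+4\theta\rho(1-\rho)}}\le\mathcal E(\theta,\rho)\le\mathcal E(0,\rho).\tag{2.3}$$
*The second inequality is strict if $\theta>0$ and $0<\rho<1$.*

(iii) $\mathcal E(\theta,\rho)=\inf_{b\in\mathbb R}\{\mathcal P(\theta,b)-b(2\rho-1)\}$.

## 3. Main results

We begin with a finite-sample approximation, proved in Appendix A.2. The symbol $\|\cdot\|_q$ denotes the $L^q$ norm of a random variable.

**Theorem 3.1.** *For every $\varepsilon>0$ there are constants $C$ and $n_0$ with the following property. Suppose that $n\ge n_0$, $1\le r\le d$ and $\max\{2,h_r\}\le p\le\nu_r-\varepsilon n$. Take any design, any nonempty $\mathcal A\subseteq\mathcal S_r$ and any real numbers $b_j$. Then $M=\max_{j\in\mathcal A}(T_j-b_j)$ satisfies*

$$\Big|\mathbb EM-\mu_r-\mathbb E\max_{j\in\mathcal A}(nG_j-b_j)\Big|\le Cu_r\Big(\frac{h_r}p\Big)^{1/4},\tag{3.1}$$

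$$\|M-\mathbb EM\|_4\le C\sqrt{rp}.\tag{3.2}$$

The approximation depends on the design only through the distances in (2.2), and an orthogonal design maximizes all of them at once. To state the consequence, let $\Pi_\delta(X)$ be the probability that

$$T_j<m(j)-m(j_*)+\delta u_r\quad\text{for all }r\text{ and all }j\in\mathcal J\cap\mathcal S_r.$$

Thus $\Pi_0(X)$ is the probability that the true model beats every larger candidate containing it. The next two theorems are proved in Appendix A.4.

**Theorem 3.2.** *Let $X^\circ$ be an orthogonal design with the same $n$, $k$ and $j_*$ as $X$. In the HD-AS framework, for every fixed $\delta>0$,*
$$\Pi_\delta(X)\ge\Pi_0(X^\circ)-o(1),$$
*uniformly over designs $X$, families $\mathcal J$ and penalties $m$.*

For all subsets, the least favourable case can be evaluated. Define

$$m_r^\star=\mu_r+n\,d\,s_r\,\mathcal E(\theta_r,r/d).\tag{3.3}$$

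**Theorem 3.3.** *Fix $\delta>0$. In the HD-AS framework, for every sequence of designs,*
$$P\Big(\max_{j\in\mathcal S_r}T_j<m_r^\star+\delta u_r\ \text{ for all }1\le r\le d\Big)\to1.$$
*For orthogonal designs, also*
$$P\Big(\max_{j\in\mathcal S_r}T_j>m_r^\star-\delta u_r\ \text{ for all }1\le r\le d\Big)\to1.$$

Consistency also requires the exclusion of models that omit a true variable. For such a model $j$, let $\lambda_j$ be the largest eigenvalue of the noncentrality matrix $\Sigma_*^{-1/2}\Theta_*'X_{j_*}'Q_jX_{j_*}\Theta_*\Sigma_*^{-1/2}$. The following corollary is proved in Appendix A.5.

**Corollary 3.1.** *Let $\mathcal J$ consist of all subsets of $\omega$, fix $\delta>0$, and assume the HD-AS framework.*

(i) *For any sequence of designs, $P(\hat j_m=j_*)\to1$ if both of the following conditions hold for large $n$.*

C1. *For all $j\not\supseteq j_*$,* $\ \log(\lambda_j/n)-\{m(j\cup j_*)-m(j)\}/n>\log8$.

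C2. *For all $r$ and all $j\in\mathcal S_r$,* $\ m(j)-m(j_*)\ge m_r^\star+\delta u_r$.

(ii) *Suppose that, for some sequence $r=r_n$, every $j\in\mathcal S_r$ satisfies $m(j)-m(j_*)\le m_r^\star-\delta u_r$. Then $P(\hat j_m=j_*)\to0$ under orthogonal designs, whatever $\Theta_*$ and $\Sigma_*$ are.*

For penalties that depend only on model size, C2 is therefore best possible up to $o(u_r)$. If $k/n\to0$, then $\mu_r=-rn\log(1-p/n)+o(rp)$. The margin $\delta rp$ of [20] is thus replaced by the second term of (3.3). That term is $O(u_r)=o(rp)$, and it has exact order $u_r$ when $r/d$ stays away from one.

If $pd=o(n^2)$, then $\theta_r\to0$ uniformly in $r$, and

$$m_r^\star=\mu_r+2n\,d\,s_r\,\phi(\Phi^{-1}(r/d))+o(u_r).\tag{3.4}$$

This is the value obtained by summing the $r$ largest of $d$ independent normal contributions. Now suppose that $p$ and $d$ are proportional to $n$ and $r/d\to\rho\in(0,1)$. By Proposition 2.1(ii), the right side of (3.4) then exceeds the true boundary by an amount of order $n^{3/2}$.

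The boundary involves the unknown $k_*$. When $k_*$ is bounded, one penalty attains it without this knowledge. Let $m_t^0$ and $u_t^0$ be $m_t^\star$ and $u_t$ computed with $k_*=0$ and $d=k$, and set $m_0^0=u_0^0=0$. The proof of the next result is in Appendix A.6.

**Corollary 3.2.** *Assume the HD-AS framework with $k_*$ bounded, and search all subsets with $m(j)=m^0_{k_j}+\delta u^0_{k_j}$, where $\delta$ is fixed.*

(i) *If $\delta>0$ and $\min_{j\not\supseteq j_*}\lambda_j/n\to\infty$, then $P(\hat j_m=j_*)\to1$.*

(ii) *If $\delta<0$ and the design is orthogonal, then $P(\hat j_m=j_*)\to0$.*

## 4. Numerical study

This section evaluates the formulas and involves no simulation. Let $k_*/n\to0$, $p/n\to c$, $d/n\to\alpha$ and $r/d\to\rho$. Table 1 gives the bounds (2.3) on the necessary margin, in units of $nds_r$.

For comparison, it also gives the margin $\{2\,\mathrm{Var}(T_j)\log\binom dr\}^{1/2}$, which Bonferroni's inequality would yield with normal tails. Here $\mathrm{Var}(T_j)/n^2\to2\log\{1+c\alpha\rho/(1-c-\alpha\rho)\}$.

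TABLE 1. *Margins above $\mu_r$, in units of $nds_r$*

| $c$ | $\alpha$ | $\rho$ | $\theta$ | Lower bound | Upper bound | Bonferroni |
|---|---|---|---|---|---|---|
| 0.3 | 0.15 | 0.1 | 0.017 | 0.349 | 0.351 | 0.505 |
| 0.3 | 0.15 | 0.5 | 0.019 | 0.790 | 0.798 | 1.587 |
| 0.3 | 0.60 | 0.5 | 0.161 | 0.740 | 0.798 | 1.323 |
| 0.3 | 0.60 | 0.9 | 0.611 | 0.317 | 0.351 | 0.862 |

The first two rows have about the dimension ratios of the largest experiment in [20]. There the elementary margin in (3.4) is within one percent of the sharp one. At $\rho=1/2$, the Bonferroni margin is twice as large.

## 5. Conclusion and discussion

For normal errors in the HD-AS framework, (3.3) marks how far a size-dependent penalty can be lowered if it must prevent overfitting under every design. A particular collinear design may allow a smaller penalty, and Theorem 3.1 reduces that question to a Gaussian maximum.

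Theorem 3.1 also applies with $X=I_n$ and $j_*=\emptyset$. Then $Y'Q_jY$ is the scatter matrix left after deleting the observations in $j$. Suppose that $p/n\to c>0$ and $r/n\to\rho\in(0,1-c)$. The same energy $\mathcal E$ then gives the second-order term of the minimized log-determinant in the minimum covariance determinant problem with known centre.

We have not optimized the signal condition C1. Our proofs do not cover nonnormal errors, or the uniform boundary when $\log d$ is comparable to $p$.

## Appendix

Let $Z$ and $\tilde Z$ be independent standard Gaussian arrays, and put $Z_t=tZ+\sqrt{1-t^2}\,\tilde Z$. For matrices, $\|\cdot\|$ is the operator norm and $\langle A,B\rangle=\mathrm{tr}(A'B)$. We use four known facts. The first two concern functions in the Gaussian Sobolev spaces.

**(F1)** For $q\ge2$, $\|f(Z)-\mathbb Ef(Z)\|_q\le C\sqrt q\,\big\|\,|\nabla f(Z)|\,\big\|_q$, with an absolute constant $C$ [17].

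**(F2)** $\mathrm{Cov}(f(Z),g(Z))=\int_0^1\mathbb E\langle\nabla f(Z),\nabla g(Z_t)\rangle\,dt$ (see [6]).

**(F3)** Let $V$ and $W$ be Gaussian vectors in $\mathbb R^K$ with equal means. Put $\eta_{il}=\mathbb E(V_i-V_l)^2-\mathbb E(W_i-W_l)^2$. Then
$$|\mathbb E\max V_i-\mathbb E\max W_i|\le(\max|\eta_{il}|\log K)^{1/2}.$$
If all $\eta_{il}\le0$, then $\mathbb E\max V_i\le\mathbb E\max W_i$. This is the Sudakov–Fernique inequality with the error bound of [5].

**(F4)** Let $Z$ be $\nu\times p$ with $\nu\ge p\ge2$, and put $w=\nu-p+1$. Then $\mathbb E\|Z\|\le\sqrt\nu+\sqrt p$, and $P(\|(Z'Z)^{-1}\|^{1/2}\ge xe\sqrt\nu/w)\le x^{-w}$ for $x>0$ [11, Propositions 10.1 and A.3].

### A.1. The proof of Proposition 2.1

With $x=1-\sigma'\tilde\sigma/d\in[0,2]$, we have

$$\mathbb E\{H(\sigma)-H(\tilde\sigma)\}^2=2dD_\theta(x),\qquad D_\theta(x)=\int_0^x\frac{dv}{1+\theta v}.\tag{A.1}$$

The function $D_\theta$ is concave, $D_\theta(x)\le x$, and $|\partial_\theta D_\theta|\le2$.

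*Existence of the limit.* A point of slice $r$ can be moved to slice $r'$ by changing $|r-r'|$ signs. The resulting increment of $H$ has variance at most $4|r-r'|$, and there are at most $2^d$ points. Combining this with (F3) for a change in $\theta$ gives

$$d^{-1}|a_d(\theta,r)-a_d(\theta',r')|\le3\sqrt{|r-r'|/d}+2\sqrt{|\theta-\theta'|}.\tag{A.2}$$

Following Guerra and Toninelli [10], restrict $H$ to a product of two slices and compare it with the sum of two independent smaller systems. Concavity of $D_\theta$ and (F3) give

$$a_{d_1+d_2}(\theta,r_1+r_2)\ge a_{d_1}(\theta,r_1)+a_{d_2}(\theta,r_2).\tag{A.3}$$

Split the coordinates into blocks of a fixed length $L$ and a remainder, which is assigned slice zero. By (A.2) and (A.3),

$$\liminf_{d\to\infty}\frac{a_d(\theta,\lfloor\rho d\rfloor)}d\ge\frac{a_L(\theta,\lfloor\rho L\rfloor)}L-\frac3{\sqrt L}.$$

Taking the upper limit in $L$ shows that the limit exists. Call it $\mathcal E(\theta,\rho)$. By (A.2), it is continuous and the convergence is uniform on compact sets. By (A.3), it is concave in $\rho$.

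*The bounds (2.3).* Put $\rho=r/d$ and $v=2\rho-1$. On slice $r$,

$$\sigma'\tilde\sigma/d-v^2=d^{-1}\sum_i(\sigma_i-v)(\tilde\sigma_i-v)$$

is a positive semidefinite kernel bounded in absolute value by $1-v^2$. The Taylor series of $\xi_\theta$ at $v^2$ has nonnegative coefficients and radius larger than $1-v^2$. Hence, on this slice, $H$ has the law of $\xi_\theta'(v^2)^{1/2}\sum_ig_i(\sigma_i-v)$ plus an independent centred process, where the $g_i$ are independent $N(0,1)$ variables. Jensen's inequality and (F3) give

$$\{1+4\theta\rho(1-\rho)\}^{-1/2}a_d(0,r)\le a_d(\theta,r)\le a_d(0,r).\tag{A.4}$$

Now $a_d(0,r)$ is twice the expected sum of the $r$ largest $g_i$. The law of large numbers gives the value of $\mathcal E(0,\rho)$, and (2.3) follows.

*Part (i).* Choosing the largest $g_i$ in each of $r$ blocks, and using the usual bound for a Gaussian maximum, we get

$$2r\,\mathbb E\max_{i\le\lfloor d/r\rfloor}g_i\le a_d(0,r)\le2r\sqrt{2h_r}.$$

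The ratio of the outer terms tends to one as $r/d\to0$. Apply these bounds and (A.4) to $(d,r)$, and also to $(Ld,Lr)$ with $L\to\infty$. For bounded $\theta$, this shows that

$$a_d(\theta,r)\sim d\,\mathcal E(\theta,r/d)\sim2r\sqrt{2h_r}\quad\text{uniformly as }r/d\to0.\tag{A.5}$$

When $r/d$ stays away from zero, the uniform convergence proved above suffices. This proves (i).

*Strictness.* Let $\theta>0$, $0<\rho<1$ and $x_0\in(0,1)$, and put $\kappa=(1+\theta x_0)^{-1}$. The tangent at $x_0$ gives $D_\theta(x)\le\theta x_0^2+\kappa x$. By (F3), we may bound the expected maximum of $H$ by that of

$$\sqrt\kappa\sum_ig_i\sigma_i+x_0\sqrt{\theta d}\,\zeta_\sigma,$$

where the $\zeta_\sigma$ are further independent $N(0,1)$ variables.

Let $b=\Phi^{-1}(\rho)$, and add $\sqrt\kappa\,b\{\sum_i\sigma_i-(2r-d)\}$, which vanishes on the slice. For $y>0$, bound the maximum by $y^{-1}\log\sum_\sigma\exp(y\,\cdot)$, with the sum over the whole cube. Apply Jensen's inequality to the $\zeta_\sigma$. We have

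$$\log(2\cosh z)\le|z|+e^{-2|z|},\qquad\mathbb E|g+b|-b(2\rho-1)=2\phi(b),$$

and $\mathbb Ee^{-2y\sqrt\kappa|g+b|}\le(y\sqrt\kappa)^{-1}$. Therefore

$$\mathcal E(\theta,\rho)\le\sqrt\kappa\,\mathcal E(0,\rho)+\frac1{y^2\sqrt\kappa}+\frac{\theta x_0^2y}2.$$

With $y=x_0^{-2/3}$, the right side is $(1-\theta x_0/2)\mathcal E(0,\rho)+O(x_0^{4/3})$. For small $x_0$ this is below $\mathcal E(0,\rho)$.

*Part (iii).* By (F1), each of the $d+1$ slice maxima is within $C\sqrt d$ of its mean in $L^4$. Their largest deviation thus has expectation $O(d^{3/4})$. Hence $\mathcal P(\theta,b)=\max_\rho\{\mathcal E(\theta,\rho)+b(2\rho-1)\}$. Duality for continuous concave functions gives (iii). ∎

### A.2. The proof of Theorem 3.1

Here and in Appendix A.3, constants depend only on $\varepsilon$, and $\nu=\nu_r$. Take $Z=(Y-X_{j_*}\Theta_*)\Sigma_*^{-1/2}$ and $L_j=\log\det(Z'Q_jZ)$. Then $T_j=n(L_{j_*}-L_j)$. The following lemma is proved in the next subsection.

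**Lemma A.1.** *Under the assumptions of Theorem 3.1, uniformly in $j,l\in\mathcal S_r$,*
$$\mathrm{Var}(L_j-L_l)=\mathbb E(G_j-G_l)^2+O(r/n^2).$$

Define

$$U_j=(Z'Q_jZ)^{-1},\qquad A_j=Q_jZU_j,\qquad R_j=Q_j-Q_jZU_jZ'Q_j.$$

For $j\in\mathcal S_r$, the matrix $R_j$ is a projection of rank $\nu-p$. Also $A_j'A_j=U_j$ and $\nabla L_j=2A_j$. The derivatives in a direction $\dot Z$ are

$$\begin{aligned}\dot U_j&=-U_j\dot Z'A_j-A_j'\dot ZU_j,\\ \dot A_j&=R_j\dot ZU_j-A_j\dot Z'A_j,\\ \dot R_j&=-R_j\dot ZA_j'-A_j\dot Z'R_j.\end{aligned}\tag{A.6}$$

Integrating the tail bound in (F4) gives

$$\big\|\,\|U_j\|\,\big\|_q\le C/n\qquad(1\le q\le\varepsilon n/4).\tag{A.7}$$

The set where $Z'Q_jZ$ is singular has codimension at least two, so almost every line parallel to a coordinate axis misses it. Together with (A.7), this gives the Sobolev regularity needed below.

Put $F_j=(T_j-\mu_r)/n$ and $P=P_j-P_{j_*}$. The identity $U_j-U_{j_*}=U_{j_*}Z'PZU_j$ yields $A_{j_*}-A_j=R_{j_*}PZU_j$. Using also (A.6) and $\|U_{j_*}\|\le\|U_j\|$, we find

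$$|\nabla F_j|\le2\|PZ\|_F\|U_j\|,\qquad\|\nabla^2F_j\|\le8\|U_j\|.\tag{A.8}$$

Let $K=\#\mathcal A$ and $q=\max\{4,\varepsilon rh_r/12\}$. Then $K^{2/q}\le C$, and $3q\le\varepsilon n/4$ for large $n$. Since $\|PZ\|_F^2\sim\chi^2_{rp}$ and $h_r\le p$, the $L^{3q}$ norm of $\|PZ\|_F$ is at most $C\sqrt{rp}$. Hölder's inequality gives

$$\big\|\max_j|\nabla F_j|\big\|_4\le K^{1/q}\max_j\big\|\,|\nabla F_j|\,\big\|_q\le C\sqrt{rp}/n.$$

The gradient of a maximum is bounded by the largest gradient, so (F1) proves (3.2).

For (3.1), define

$$\Gamma_{jl}=\int_0^1\langle\nabla F_j(Z),\nabla F_l(Z_t)\rangle\,dt.$$

By (F2), $\mathbb E\Gamma_{jl}=\mathrm{Cov}(F_j,F_l)$. The gradient of the integrand with respect to $(Z,\tilde Z)$ has norm at most

$$\|\nabla^2F_j(Z)\|\,|\nabla F_l(Z_t)|+|\nabla F_j(Z)|\,\|\nabla^2F_l(Z_t)\|.$$

By (A.7), (A.8) and Hölder's inequality, the $L^q$ norm of this expression is at most $C\sqrt{rp}/n^2$. Hence (F1) gives

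$$\Delta:=\mathbb E\max_{j,l}|\Gamma_{jl}-\mathbb E\Gamma_{jl}|\le CK^{2/q}\frac{\sqrt{qrp}}{n^2}\le\frac{Cr\sqrt{ph_r}}{n^2}.\tag{A.9}$$

Let $W$ be an independent centred Gaussian vector with the covariance of $F=(F_j)_{j\in\mathcal A}$. For $\beta>0$, put

$$f(x)=\beta^{-1}\log\sum_j\exp\{\beta(x_j-b_j/n)\}.$$

Then $0\le f(x)-\max_j(x_j-b_j/n)\le\beta^{-1}\log K$ and $\sum_{j,l}|\partial_j\partial_lf|\le2\beta$. Applying (F2) to the terms in $F$, and Gaussian integration by parts to those in $W$, we obtain

$$\frac{\partial}{\partial v}\mathbb Ef(\sqrt vF+\sqrt{1-v}\,W)=\frac12\sum_{j,l}\mathbb E\big[\partial_j\partial_lf(\sqrt vF+\sqrt{1-v}\,W)\,(\Gamma_{jl}-\mathbb E\Gamma_{jl})\big].$$

The right side is at most $\beta\Delta$ in absolute value. Integrate over $v\in(0,1)$ and optimize $\beta$. The expected maxima of $F_j-b_j/n$ and $W_j-b_j/n$ then differ by at most $2\sqrt{\Delta\log K}$.

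By Lemma A.1 and (F3), replacing $W$ by $G$ costs at most $C\sqrt{r\log K}/n$. Since $\log K\le rh_r$, the total error multiplied by $n$ is at most

$$C\big(rp^{1/4}h_r^{3/4}+rh_r^{1/2}\big)\le Cu_r(h_r/p)^{1/4}.$$

This proves (3.1). ∎

### A.3. The proof of Lemma A.1

Fix $t\in[0,1]$. Write $A=A_j(Z)$ and $U=U_j(Z)$. Write $B=A_l(Z_t)$, $V=U_l(Z_t)$ and $R=R_l(Z_t)$. Set

$$y=\mathrm{tr}(A'B),\qquad z=\mathrm{tr}(UV),\qquad\tau=\mathrm{tr}(Q_jQ_l).$$

Then $0\le\nu-\tau=\|P_j-P_l\|_F^2/2\le r$. By (F2),

$$\mathrm{Cov}(L_j,L_l)=4\int_0^1\mathbb Ey\,dt.\tag{A.10}$$

We integrate by parts in $Z$ in the identities $y=\langle Z,Q_jBU\rangle$ and $\mathrm{tr}V=\langle Z,AV\rangle$. The map $\dot Z\mapsto C_1\dot ZC_2$ has trace $\mathrm{tr}C_1\,\mathrm{tr}C_2$, and the map $\dot Z\mapsto C_1\dot Z'C_2$ has trace $\mathrm{tr}(C_1'C_2)$. Thus (A.6) gives

$$\mathbb E[y(1+\mathrm{tr}U)]=t\,\mathbb E[z\,\mathrm{tr}(Q_jR)]-\mathbb E\,\mathrm{tr}(UB'A)-t\,\mathbb E\,\mathrm{tr}(UB'Q_jB),\tag{A.11}$$

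$$(\nu-p-1)\mathbb Ez=\mathbb E[(1+ty)\,\mathrm{tr}V]+t\,\mathbb E\,\mathrm{tr}(VA'B).\tag{A.12}$$

By (A.6), (A.7) and (F1), the standard deviations of $y$, $\mathrm{tr}U$ and $\mathrm{tr}V$ are $O(n^{-1})$. That of $z$ is $O(n^{-2})$, and that of $\mathrm{tr}(Q_jR)$ is $O(1)$. Each of the three bracketed expectations therefore factorizes with error $O(n^{-2})$. Moreover,

$$\mathbb E\,\mathrm{tr}U=\mathbb E\,\mathrm{tr}V=\frac p{\nu-p-1},\qquad\mathbb ER=\frac{\nu-p}\nu Q_l.$$

Eliminating $\mathbb Ez$ from (A.11) and (A.12), we obtain

$$\mathbb Ey=\frac{t\kappa\tau+e_{jl}(t)}{1-t^2\kappa\tau}+O(n^{-2}),\qquad\kappa=\frac{p(\nu-p)}{\nu(\nu-1)(\nu-p-1)},\tag{A.13}$$

where

$$e_{jl}(t)=\frac{t^2\tau(\nu-p)}{\nu(\nu-1)}\,\mathbb E\,\mathrm{tr}(VA'B)-\frac{\nu-p-1}{\nu-1}\,\mathbb E\,\mathrm{tr}(UB'A+tUB'Q_jB).$$

The denominator $1-t^2\kappa\tau$ is at least $1-\kappa\nu\ge\varepsilon/2$ for large $n$.

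Each of $VA'B$, $UB'A$ and $UB'Q_jB$ has expected operator norm $O(n^{-2})$. Hence $e_{jl}(t)=O(n^{-1})$. Replacing $j$ by $l$ changes $Q_j$, $U$ and $A$ by matrices of rank at most $2r$, $2r$ and $4r$, respectively. Each of the three products then changes by a matrix of rank at most $6r$ and expected norm $O(n^{-2})$. Since $\tau$ changes by at most $r$,

$$\frac{e_{ll}(t)}{1-t^2\kappa\nu}-\frac{e_{jl}(t)}{1-t^2\kappa\tau}=O(r/n^2)$$

uniformly in $t$.

The variables $L_j$ and $L_l$ have the same variance. Therefore (A.10) and (A.13) give

$$\begin{aligned}\mathrm{Var}(L_j-L_l)&=2\{\mathrm{Var}(L_l)-\mathrm{Cov}(L_j,L_l)\}\\&=4\log\Big\{1+\frac{\kappa(\nu-\tau)}{1-\kappa\nu}\Big\}+O(r/n^2).\end{aligned}$$

Finally, $\kappa/(1-\kappa\nu)=2s_r^2+O(n^{-2})$. Comparison with (2.2) proves the lemma. ∎

### A.4. The proofs of Theorems 3.2 and 3.3

For each $r$ with $\mathcal A_r=\mathcal J\cap\mathcal S_r$ nonempty, put

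$$M_r(X)=\max_{j\in\mathcal A_r}(T_j-b_j),\qquad g_r(X)=\mu_r+\mathbb E\max_{j\in\mathcal A_r}(nG_j-b_j).$$

In the HD-AS framework, $\max_rh_r/p\to0$. By Theorem 3.1 and Markov's inequality, for large $n$,

$$P\big(|M_r(X)-g_r(X)|>\delta u_r/3\text{ for some }r\big)\le\frac C{\delta^4}\sum_{r=1}^d\frac1{(rh_r)^2}\to0.\tag{A.14}$$

The limit follows by dominated convergence, because $h_r\ge1$ and $h_r\to\infty$ for fixed $r$. It is uniform in $X$, $\mathcal J$ and the $b_j$.

For $j,l\in\mathcal S_r$, the matrices $P_j-P_{j\cap l}$ and $P_l-P_{j\cap l}$ are projections. Hence

$$\|P_j-P_l\|_F^2=\#(j\triangle l)-2\,\mathrm{tr}\{(P_j-P_{j\cap l})(P_l-P_{j\cap l})\}\le\#(j\triangle l),$$

with equality for orthogonal designs. By (2.2) and (F3),

$$g_r(X)\le g_r(X^\circ).\tag{A.15}$$

For Theorem 3.2, take $b_j=m(j)-m(j_*)$. If $g_r(X^\circ)>\delta u_r/3$ for some $r$, then (A.14) gives $\Pi_0(X^\circ)=o(1)$. Otherwise, (A.14) and (A.15) give $\Pi_\delta(X)=1-o(1)$. The assertion holds in both cases.

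For Theorem 3.3, take $\mathcal A_r=\mathcal S_r$ and $b_j=0$. Encode $j$ by the sign vector that equals $1$ on $j\setminus j_*$ and $-1$ on $\omega\setminus j$. Then $\#(j\triangle l)=dx/2$, with $x$ as in (A.1). Under $X^\circ$, (2.2) becomes $4\log(1+\theta_rx)$. This is the increment variance of $s_rH$ with $\theta=\theta_r$. By (F3) and Proposition 2.1(i),

$$g_r(X^\circ)=\mu_r+ns_r\,a_d(\theta_r,r)=m_r^\star+o(u_r)$$

uniformly in $r$. Both assertions now follow from (A.14) and (A.15). ∎

### A.5. The proof of Corollary 3.1

Part (ii) follows from the second assertion of Theorem 3.3. Under C2, the first assertion shows that $j_*$ beats all its proper supersets with probability tending to one.

Let $j\not\supseteq j_*$ and $j_+=j\cup j_*$. Put

$$B=Q_jX_{j_*}\Theta_*\Sigma_*^{-1/2}+(P_{j_+}-P_j)Z.$$

Then $\mathcal L(j)-\mathcal L(j_+)=n\log\det(I_n+BU_{j_+}B')$. By (F1) and (F4), the event $\|Z\|\le2\sqrt n$ has probability tending to one. On this event, simultaneously for all such $j$ and with $x=\sqrt{\lambda_j/n}$,

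$$\det(I_n+BU_{j_+}B')\ge1+\frac{\|B\|^2}{4n}\ge1+\frac{(x-2)_+^2}4\ge\frac{x^2}8.$$

Condition C1 now gives $\mathrm{IC}_m(j)>\mathrm{IC}_m(j_+)$. No model omitting a true variable is selected, which proves (i). ∎

### A.6. The proof of Corollary 3.2

We first show that, uniformly in $r$ and $j\in\mathcal S_r$,

$$m(j)-m(j_*)=m_r^\star+\{\delta+o(1)\}u_r.\tag{A.16}$$

By (2.1), the mean terms agree exactly. The factor $s_r$ depends only on the total size $t=k_*+r$. It suffices to consider subsequences along which $r/d$ converges.

If the limit is positive, then $u_t^0\sim u_r$ and $u^0_{k_*}=o(u_r)$. In this case (A.16) follows from the continuity of $\mathcal E$.

If the limit is zero, use (A.5). Apart from its mean term, the penalty at each of the sizes $t$ and $k_*$ equals $2ns_r\sqrt{2/p}+\delta+o(1)$ times the corresponding $u^0$. Both values of $u^0$ are $O(u_r)$, and $u_t^0-u_{k_*}^0\sim u_r$. Indeed, for bounded $r$ we have $u_t^0\sim t\sqrt{p\log k}$, while for $r\to\infty$ we have $u_t^0\sim u_r$ and $u^0_{k_*}=o(u_r)$. Applying (A.5) to $m_r^\star$ gives (A.16).

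Part (ii) now follows from Corollary 3.1(ii). For part (i), C2 holds with $\delta/2$, and it remains to check C1.

When the model size increases by one, the mean term and $u^0$ change by $O(n)$. The factor $s$ is $O(n^{-1/2})$ and changes by $O(n^{-3/2})$. The arguments of $\mathcal E$ change by $O(1/k)$, so $\mathcal E$ changes by $O(k^{-1/2})$ by (A.2). The whole penalty thus changes by $O(n)$. Since $k_*$ is bounded, $m(j\cup j_*)-m(j)=O(n)$ uniformly in $j$. Condition C1 follows from $\min_j\lambda_j/n\to\infty$. ∎
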